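# Beyond Mean Field: The Class Transition of the Random Hierarchy Model at Large Vocabulary

Claude

*Autonomous unpublished manuscript*

## Abstract

When a datum of the Random Hierarchy Model is corrupted and then resampled by a Bayes-optimal diffusion model, its class is lost at a critical noise level. The existing theory of this transition is a mean-field calculation for a simplified noise that blurs all tokens equally. Does it become exact for masked diffusion as the vocabulary size $v$ grows? We show that it does not, and derive the theory that replaces it. The branching factor $s$ is fixed, and the rules are random and frozen.

With $m=v^{\theta+o(1)}$ synonyms per symbol, $0<\theta<s-1$, belief propagation reduces to a Derrida–Retaux recursion with a ceiling. The transition of the infinitely deep grammar converges to the critical point $t^*(\theta)$ of this recursion, for both masked and uniform diffusion. It obeys the duality $t^*(\theta)+t^*(s-1-\theta)=1$. At a fixed density of rules $f<1/s$, where the mean-field threshold is of order one, the critical masking fraction is of order $v^{-\ln s/\ln(1/f)}/\ln v$.

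Finally, taking $v\to\infty$ before the depth, we study the correlation-length exponent below the transition. It is at least $2$, equals $\ln2/\ln(4/3)$ for the self-dual binary grammar, and is unbounded as $\theta$ varies. Its mean-field value in this limit is $1$.

**Keywords** Diffusion models, Random Hierarchy Model, belief propagation, phase transitions, Derrida–Retaux model.

## 1 Introduction

A forward-backward experiment adds noise to a datum and asks a diffusion model to remove it. Favero's thesis [1, Chapters 4 and 5], based on [2, 3], uses this protocol to probe the hierarchical structure of images and text. Its theory rests on the Random Hierarchy Model (RHM) [4]. An annealed treatment of belief propagation predicts a transition in the class, together with a diverging correlation length.

That calculation concerns the $\epsilon$-process, in which every token is equally uncertain. Masked language diffusion instead erases some tokens and leaves the others intact. The thesis finds that the two noises behave alike qualitatively, and observes that their thresholds differ. For $v=32$, $m=8$ and $s=2$, it reports $\epsilon^*\simeq0.74$ and a critical masking fraction near $0.3$. It gives no theory for the second number.

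Mean-field theories often become exact when the number of states per variable is large. *Is this true of the class transition under masking? If not, what fixes its location and its exponent?* Our contributions are as follows.

**An exact recursion (Theorem 4.1).** For sparse rules, $m=v^{\theta+o(1)}$, and fixed depth, the uncertainty on a latent symbol, in units of $\ln v$, converges to an explicit function of the corrupted positions.

**The transition and its duality (Theorem 5.2).** As $v\to\infty$, this recursion locates the transition of the infinitely deep sparse grammar. For $m=v^{(s-1)/2+o(1)}$, the limiting threshold is exactly $1/2$.

**A vanishing threshold (Theorem 6.1).** At a fixed density of rules $f<1/s$, the critical masking fraction tends to zero. We determine its order, including the logarithmic correction.

**Non-universal exponents (Theorem 7.1).** In the limiting sparse theory, the exponent $\nu$ on the low-noise side never takes its mean-field value. We compute it at the self-dual point for $s=2$ and odd $s$, and show that it diverges along $\theta=s-1-1/K$ as the integer $K$ grows.

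## 2 Related work

**Denoising hierarchical data.** The closest works are [2, 3], which introduce the mean-field map and simulate masking. Kang et al. [5] study chains of forward-backward steps on the RHM, and Ren et al. [6] prove guarantees for learning it. Chen [7] obtains exact noise recursions for particular hierarchical rules. Our rules are random, and the scalar recursion emerges only in a limit. A similar simplification turns the entropies of random tensor networks into minimal cuts [8].

**Disordered pinning.** In suitable variables, the mean-field map of [2] is the disorder-free hierarchical pinning recursion of Derrida, Hakim and Vannimenus [9]. We borrow the fractional-moment method used for that model by Giacomin, Lacoin and Toninelli [10]. Without its ceiling, our recursion is the model of Collet, Eckmann, Glaser and Martin [11] and of Derrida and Retaux [12]. Appendix E.3 adapts generating-function identities and a Cauchy–Schwarz argument from [11] and from Chen, Derrida, Hu, Lifshits and Shi [13]. The ceiling moves the critical point, so their results do not apply directly.

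**Sharp thresholds.** We use the Friedgut–Kalai theorem [14] to show that the limiting critical point is unique. The bound $\nu\ge2$ follows the argument of Chayes, Chayes, Fisher and Spencer [15].

## 3 Notation and setup

**The grammar.** Fix $s\ge2$. The rules at level $\ell$, counted upward from the tokens, form a uniformly random injection
$$\psi_\ell:[v]\times[m]\to[v]^s .$$
Different levels are independent. The grammar of depth $L$ uses $\psi_1,\dots,\psi_L$. Its class $y$ is uniform in $[v]$, and each symbol expands through one of its $m$ rules, chosen uniformly and independently. This produces $d=s^L$ tokens. The density of rules is $f=m/v^{s-1}$.

We consider two limits $v\to\infty$:

- *Sparse rules:* $\ln m/\ln v\to\theta\in(0,s-1)$. We set $a=s-1-\theta$, so that $f=v^{-a+o(1)}$.
- *Dense rules:* $f\to f_0\in(0,1/s)$.

**The noise.** Each token is corrupted independently with probability $t$. *Masked diffusion* replaces it with a mask. *Uniform diffusion* replaces it with a uniformly random symbol.

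Let $q$ be the posterior of the class given the noisy datum and the rules. With the exact backward process, the class is preserved with probability
$$\mathcal A_L(t)=\mathbb E[q(y)\mid\psi]=\mathbb E\big[\|q\|_2^2\mid\psi\big].$$
By Jensen's inequality, side information can only increase this quantity. In particular, it is nonincreasing in $t$. For each realization of the rules, define
$$t_-=\sup\{t:\lim_L\mathcal A_L(t)=1\},\qquad t_+=\inf\{t:\lim_L\mathcal A_L(t)=1/v\}.$$
Then $t_-\le t_+$. In these definitions the depth goes to infinity at fixed $v$.

**The mean-field prediction.** Let $p$ be the belief in the correct symbol and $Y=1/p-1$. Dropping its finite-$v$ corrections, the map of [1, 2] reads
$$Y'=f\big((1+Y)^s-1\big).\tag{1}$$
For $sf<1$, it has a repulsive fixed point $Y_*>0$. This gives $\epsilon^*=Y_*/(1+Y_*)$ and $\nu=\ln s/\ln F'_*$, where $F'_*$ is the slope at $Y_*$. Thus $\epsilon^*$ stays positive for dense rules. As $f\to0$, one finds $\epsilon^*\to1$ and $\nu\to1$.

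## 4 Belief propagation at large vocabulary

Suppose that child $i$ of a node has $v^{X_i}$ candidate values. There are then $v^{\sum_iX_i}$ candidate tuples, and a fraction $v^{-a}$ of them is grammatical. The true parent always remains a candidate, and there are at most $v$ parents. This count suggests the recursion
$$X=\Big[\sum_{i=1}^sX_i-a\Big]_0^1,\qquad [x]_0^1:=\min\{1,\max\{0,x\}\}.\tag{2}$$
Set $X=1$ on corrupted tokens and $X=0$ on the others. Let $X_L$ be the resulting value at the root.

**Theorem 4.1 (Large-vocabulary limit).** *Consider sparse rules, with masked or uniform diffusion. For fixed $L$ and $t$, as $v\to\infty$,*
$$-\log_vq(y)-X_L\longrightarrow0$$
*in probability over the rules, the datum and the noise. Moreover, the mean entropy of $q$, divided by $\ln v$, converges to $h_L(t):=\mathbb E[X_L]$.*

The proof is in Appendix C. It uses two inequalities, proved in Appendix A. The first shows that (1) bounds the mean odds against the true symbol. The second has the same form, with $1/m$ in place of $f$, and bounds the distance of $q$ from the uniform distribution. The two bounds meet on the logarithmic scale.

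The randomness of the rules disappears from (2). The randomness of the corrupted positions remains.

## 5 The class transition and its duality

**Proposition 5.1 (Critical point).** *For every $\theta\in(0,s-1)$, there is $t^*(\theta)\in(0,1)$ such that, in probability, $X_L\to0$ for $t<t^*$ and $X_L\to1$ for $t>t^*$. At $t=t^*$, $h_L$ stays bounded away from $0$ and $1$. The function $t^*$ is continuous and nonincreasing, and*
$$t^*(\theta)+t^*(s-1-\theta)=1.\tag{3}$$

The proof is in Appendix B. The duality exchanges masked and visible tokens, and exchanges $m$ with $1/f$.

Theorem 4.1 alone does not locate the transition, because an infinitely deep grammar contains infinitely many levels with atypical rules. The next result controls them.

**Theorem 5.2 (Class transition).** *For sparse rules, and for both masked and uniform diffusion, $t_-$ and $t_+$ converge in probability to $t^*(\theta)$ as $v\to\infty$. In particular, both converge to $1/2$ when $\theta=(s-1)/2$.*

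The proof is in Appendix C. In this limit, knowing which tokens were corrupted does not move the threshold.

**Comparison with simulations.** The parameters $v=32$, $m=8$, $s=2$ correspond to $\theta=3/5$, for which (2) has six states. Iterating its law numerically places $t^*$ between $0.28$ and $0.29$, close to the value $0.3$ reported in [1]. This comparison is only indicative, since we have no error bound at $v=32$.

## 6 Grammars with a finite density of rules

**Theorem 6.1 (Vanishing threshold).** *Consider masked diffusion with dense rules, and let $\gamma=\ln s/\ln(1/f)$. For every $\delta>0$, there is $C=C(s,f_0,\delta)$ such that, for all large $v$, with probability at least $1-\delta$ over the rules,*
$$\frac1C\,\frac{v^{-\gamma}}{\ln v}\ \le\ t_-\ \le\ t_+\ \le\ C\,\frac{v^{-\gamma}}{\ln v}.$$

The proof is in Appendix D. The intuition is as follows. One mask creates $v$ candidates, and each level keeps a fraction $f$ of them. The ambiguity therefore survives for $K\simeq\ln v/\ln(1/f)$ levels, corresponding to a block of $s^K\simeq v^\gamma$ tokens. Ambiguities that meet multiply their numbers of candidates. Meetings at of order $K$ different levels contribute comparably, which lowers the threshold by a further factor $K$.

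Enlarging the vocabulary thus makes the class more fragile under masking, whereas the threshold of (1) does not depend on $v$.

## 7 Correlation length

We return to sparse rules and take $v\to\infty$ first. As in [1], we define the correlation length through the number of levels needed to leave the critical region. Let $h_*=\inf_Lh_L(t^*)>0$. For $t<t^*$, set
$$\tilde\ell(t)=\min\{L:h_L(t)\le h_*/2\},\qquad \xi(t)=s^{\tilde\ell(t)},\qquad \nu=\liminf_{t\uparrow t^*}\frac{\ln\xi(t)}{\ln\big(1/(t^*-t)\big)}.$$

**Theorem 7.1 (Exponents of the limiting theory).**

*i) For every $\theta\in(0,s-1)$, $\nu\ge2$.*

*ii) Let $\theta=(s-1)/2$, with $s=2$ or $s$ odd. Then $\xi(t)\asymp(1/2-t)^{-\nu}$ as $t\uparrow1/2$, where*
$$\nu=\frac{\ln s}{\ln\lambda_s},\qquad\lambda_2=\frac43,\qquad\lambda_s=\frac{s}{2^{s-1}}\binom{s-1}{(s-1)/2}\quad(s\text{ odd}).$$

*iii) If $\theta=s-1-1/K$ for an integer $K\ge2$, then $\nu\ge c\,K/\ln K$, with $c>0$ depending only on $s$.*

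The proof is in Appendix E. At the self-dual point, (2) is a recursive majority vote, with ties when $s$ is even. This gives $\nu\simeq2.41$ for $s=2$ and $\nu\simeq2.71$ for $s=3$. By part iii), the geometry of the tree does not determine the exponent.

**Remark.** The argument for i) also applies at finite $v$. For masked diffusion and any rules, it gives $|\mathcal A_L'(t)|\le\sqrt{d/(4t(1-t))}$. A transition inside $(0,1)$ therefore has width at least of order $d^{-1/2}$. The width $d^{-1/1.78}$, suggested by the $\epsilon$-process exponent in [1], is impossible under masking.

## 8 Conclusions

At large vocabulary, the masked class transition of the RHM is controlled by fluctuations in the positions of the masks. For sparse rules, these fluctuations obey a recursion with an exact duality and non-universal exponents. For dense rules, they drive the threshold to zero.

Our results do not contradict the analysis of the $\epsilon$-process, which has no such fluctuations. They show that its threshold and exponent do not transfer to masking. We have not proved that $t_-=t_+$ at finite $v$. The values in Theorem 7.1 also concern $v\to\infty$ before $L\to\infty$, and the opposite order may give different exponents. Part iii) suggests that $\nu$ diverges with $v$ for dense rules, which we leave open.

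## Appendix A: Two moment inequalities

A *channel* is a random observation of a symbol $x\in[v]$. Its *message* $q$ is the posterior under a uniform prior, and is a sufficient statistic for $x$. If $\pi$ is the law of $q$, then its law given $x$ is $v\,q(x)\,\pi(dq)$. Define
$$Y=\frac1{q(x)}-1,\qquad D=v\|q\|_2^2-1 .$$
For every channel, $\mathbb E[1+Y]\le v$ and $1\le1+D\le v$.

Now add one level, with a random injection $\psi$. A uniform rule $r=(y,j)$ produces children $\mathbf x=\psi(r)$. They are observed through independent channels $\pi_1,\dots,\pi_s$, which do not depend on $\psi$. Put
$$g(\mathbf x')=\prod_ivq_i(x_i'),\qquad G(y')=\frac1m\sum_{j}g(\psi(y',j)),\qquad Z=\frac1v\sum_{y'}G(y').$$
Given $\psi$, the joint law of the rule and the messages is
$$\frac{g(\psi(r))}{vm}\prod_i\pi_i(dq_i).\tag{4}$$
The parent's message is $G/(vZ)$. We denote its variables by $Y'$ and $D'$.

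**Lemma A.1.** *When $\psi$ is averaged over, the pairs $(x_i,q_i)$ are independent, each $x_i$ is uniform, and*
$$\mathbb E\big[Y'\mid(x_i,q_i)_i\big]\le f\Big(\prod_i(1+Y_i)-1\Big),\tag{5}$$
$$\mathbb E\big[\sqrt{D'}\mid(q_i)_i\big]^2\le\frac1m\Big(\prod_i(1+D_i)-1\Big).\tag{6}$$

*Proof.* The tuple $\psi(r)$ is uniform on $[v]^s$, which gives the first claim.

We have $Y'\le\sum_{r'\ne r}g(\psi(r'))/g(\mathbf x)$. Given $r$, $\mathbf x$ and the messages, each $\psi(r')$ is uniform on the other $v^s-1$ tuples. Moreover,
$$\sum_{\mathbf x'\ne\mathbf x}\frac{g(\mathbf x')}{g(\mathbf x)}=\prod_i(1+Y_i)-1.$$
Since $(vm-1)/(v^s-1)\le f$, this proves (5).

By (4), the law of $\psi$ given the messages has density $Z$ with respect to its uniform law. Also,
$$Z^2D'=\frac1v\sum_{y'}(G(y')-Z)^2\le V:=\frac1v\sum_{y'}(G(y')-1)^2.$$
On $[v]^s$, the function $g$ has mean $1$ and variance $\prod_i(1+D_i)-1$. For uniform $\psi$, each $G(y')$ averages $m$ of its values, sampled without replacement. Hence $\mathbb E_\psi V\le\operatorname{Var}(g)/m$. Finally, $\mathbb E_\psi[Z\sqrt{D'}]\le(\mathbb E_\psi V)^{1/2}$, which is (6). ∎

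**Lemma A.2 (Stability at infinite depth).** *Start from any fixed channel and add levels with independent rules. Use either*

- *$A_\ell=\mathbb E[Y_\ell^\beta\mid\psi]$ and $\rho=f^\beta$, with $0<\beta\le1$; or*
- *$A_\ell=\mathbb E[D_\ell^\beta\mid\psi]$ and $\rho=m^{-\beta}$, with $0<\beta\le1/2$.*

*If $b>0$ and $\lambda:=s\rho(1+b)^{s-1}<1$, then $\mathbb P(A_\ell\to0)\ge1-A_0/b$.*

*Proof.* Apply Lemma A.1 and Jensen's inequality. Expanding the product and using subadditivity of $u\mapsto u^\beta$ gives
$$\mathbb E[A_{\ell+1}\mid\psi_1,\dots,\psi_\ell]\le\rho\big((1+A_\ell)^s-1\big).$$
The right side is at most $\lambda A_\ell$ when $A_\ell\le b$. Thus $\lambda^{-\ell}A_\ell$, stopped when $A_\ell$ first exceeds $b$, is a nonnegative supermartingale. By the maximal inequality, it is stopped with probability at most $A_0/b$. Otherwise it is almost surely bounded, so $A_\ell\to0$. ∎

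Since
$$\mathcal A_L=\mathbb E\big[(1+Y_L)^{-1}\mid\psi\big]=\frac{1+\mathbb E[D_L\mid\psi]}v,$$
the convergence $A_\ell\to0$ implies $\mathcal A_L\to1$ in the first case and $\mathcal A_L\to1/v$ in the second.

## Appendix B: Proof of Proposition 5.1

Let $T$ be the map induced by (2) on probability laws on $[0,1]$. It is continuous for the weak topology. The variable $1-X$ obeys (2) with $a$ replaced by $s-1-a$.

**The two basins are open.** Choose $\kappa$ with $s3^{s-1}e^{-\kappa a}<1$, and let $\alpha(\mu)=\mathbb E_\mu[e^{\kappa X};X>0]$. A positive parent has a positive child and is at most $\sum_iX_i-a$. Therefore
$$\alpha(T\mu)\le e^{-\kappa a}\big((1+\alpha(\mu))^s-1\big).$$
The open neighborhood $\{\mathbb E_\mu e^{\kappa X}<2\}$ of $\delta_0$ is consequently attracted to $\delta_0$. The basin of $\delta_0$ is thus open. By the symmetry above, so is the basin of $\delta_1$.

Let $\mathcal C$ be the complement of the two basins. It is compact, and $T\mathcal C\subset\mathcal C$. Its only point mass is $\delta_{x_*}$, where $x_*=a/(s-1)\in(0,1)$.

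**The variance cannot vanish along an orbit in $\mathcal C$.** By compactness, a law $\mu\in\mathcal C$ of small variance is close to $\delta_{x_*}$. For such a law, $S=X_2+\dots+X_s-a$ is close to $0$ in probability. The continuous nondecreasing function $\varphi(x)=\mathbb E\,[x+S]_0^1$ is then uniformly close to the identity on $[0,1]$. Hence $\mathbb E\varphi(X)=\varphi(x')$ for some $x'$ close to $x_*$.

If $|S|$ is small, $x'+S$ is not clipped. Clipping changes $x+S$ by at most $|S|$, and only when $x$ is near $0$ or $1$. Thus, for every $x\in[0,1]$,
$$\big|[x+S]_0^1-[x'+S]_0^1\big|\ge0.9\,|x-x'|.$$
For every value of $S$, this difference is zero or has the sign of $x-x'$. So there is $\eta>0$ such that $|\varphi(x)-\varphi(x')|\ge0.8|x-x'|$ whenever $\mu\in\mathcal C$ and $\operatorname{Var}\mu\le\eta$. Projecting the parent's value onto its independent inputs gives
$$\operatorname{Var}(T\mu)\ge s\operatorname{Var}\varphi(X)\ge0.64\,s\operatorname{Var}\mu\ge\operatorname{Var}\mu .$$

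On the compact set $\{\mu\in\mathcal C:\operatorname{Var}\mu\ge\eta\}$, the function $\operatorname{Var}(T\mu)$ is bounded away from zero. Indeed, a zero would give $T\mu=\delta_{x_*}$, forcing $\sum_iX_i$ to be constant. Combining the two cases,
$$\inf_L\operatorname{Var}(T^L\mu)>0\quad\text{for all }\mu\in\mathcal C\setminus\{\delta_{x_*}\}.\tag{7}$$

**The critical point is unique.** We use [14, Theorem 2.1]. If an increasing event on $d$ independent Bernoulli($t$) variables is invariant under a transitive permutation group, then its probability passes from $\varepsilon$ to $1-\varepsilon$ within an interval of length $C\ln(1/2\varepsilon)/\ln d$, with $C$ absolute.

The events $\{X_L>u\}$ are increasing and invariant under tree automorphisms. Consequently,
$$\int_0^1\operatorname{Var}_t(X_L)\,dt\le\int_0^1\!\!\int_0^1\mathbb P_t(X_L>u)\,\mathbb P_t(X_L\le u)\,dt\,du\longrightarrow0.$$
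By (7) and Fatou's lemma, the values of $t$ whose initial law lies in $\mathcal C$ form a null set.

By monotonicity, the two basins correspond to relatively open intervals containing $t=0$ and $t=1$. They must therefore be $[0,t^*)$ and $(t^*,1]$. At $t^*$, the orbit stays in $\mathcal C$, so its mean stays away from $0$ and $1$.

The criterion for entering either basin is open jointly in $(t,a)$, which gives continuity of $t^*$. Monotonicity follows from that of (2) in $a$. The symmetry $X\mapsto1-X$ gives (3). ∎

## Appendix C: Sparse rules

### C.1 Proof of Theorem 4.1

Consider masking first, and fix one of the $2^d$ mask patterns. We claim that, for each subtree with a uniform root and every $\varepsilon>0$, with probability tending to one,
$$1+Y\le v^{X+\varepsilon},\qquad1+D\le v^{1-X+\varepsilon}.\tag{8}$$
This holds at the tokens. Suppose it holds for the children of a node, and write $\Sigma=\sum_iX_i$. Apply Lemma A.1 conditionally on the lower rules, followed by Markov's inequality. With probability tending to one,
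$$Y'\le v^{\Sigma-a+(s+1)\varepsilon},\qquad D'\le v^{1-(\Sigma-a)+(s+1)\varepsilon},$$
where we used $s-\theta=1+a$. The bounds $\mathbb E[1+Y']\le v$ and $1+D'\le v$ supply the ceilings. Since $\varepsilon$ is arbitrary, (8) follows at the parent.

The first inequality in (8) gives $q(y)\ge v^{-X_L-\varepsilon}$. Since $\mathbb E[q(y)\mid q]=(1+D)/v$, the second gives $q(y)\le v^{-X_L+2\varepsilon}$ with probability tending to one.

For uniform diffusion, let $\omega$ be the set of corrupted positions. Revealing $\omega$ turns $q$ into the masked posterior $q_\omega$, and $q(y)\ge\mathbb P(\omega\mid\text{observation},\psi)\,q_\omega(y)$. It follows that
$$\mathbb E\frac{q_\omega(y)}{q(y)}\le2^d,\qquad\mathbb E\frac{q(y)}{q_\omega(y)}\le1 .$$
Hence $\log_v\big(q(y)/q_\omega(y)\big)\to0$ in probability.

For any $\kappa>0$ and $\ln v\ge2\kappa$, Jensen's inequality gives $\mathbb E(1+Y)^{2\kappa/\ln v}\le e^{2\kappa}$. This provides uniform integrability. It proves the claim on the entropy, and also
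$$\mathbb E(1+Y_L)^{\kappa/\ln v}\longrightarrow\mathbb Ee^{\kappa X_L}.\tag{9}$$
∎

### C.2 Proof of Theorem 5.2

Let $t<t^*$ and $b>0$. Choose $\kappa$ with $se^{-\kappa a}(1+b)^{s-1}<1$. By Proposition 5.1, choose $\ell_0$ with $\mathbb Ee^{\kappa X_{\ell_0}}<2$. Set $\beta=\kappa/\ln v$, so that $f^\beta\to e^{-\kappa a}$.

By (9), $\mathbb E[Y_{\ell_0}^\beta]\le2$ for large $v$. Apply Lemma A.2 conditionally on the first $\ell_0$ levels. It shows that $\mathcal A_L(t)\to1$ with probability at least $1-2/b$. As $b$ is arbitrary, $\mathbb P(t_-\ge t)\to1$, for both noises.

For masking with $t>t^*$, repeat the argument with $D$, $1-X$ and $\theta$ in place of $Y$, $X$ and $a$. The required initial bound follows from (8) and $D^\beta\le e^\kappa$. Thus $\mathbb P(t_+\le t)\to1$. Uniform diffusion is obtained by filling the masks at random, so the same conclusion holds for it. ∎

## Appendix D: Proof of Theorem 6.1

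### D.1 The class is preserved below the threshold

Take $\beta=\gamma+1/\ln v$, which is less than $1$ for large $v$. Since $sf^\beta=f^{1/\ln v}$, Lemma A.2 applies with $b=c/\ln v$ for some $c=c(s,f_0)>0$. At the tokens,
$$A_0=t(v-1)^\beta\le e\,t\,v^\gamma .$$
Therefore $\mathbb P(t_-\ge t)\ge1-(e/c)\,t\,v^\gamma\ln v$, which proves the lower bound.

### D.2 Side information

For the upper bound, we help the denoiser and show that it still fails. Side information is generated separately within each subtree.

Call a message a *list* if it is uniform on a subset of $[v]$. A list can be shortened by revealing a uniformly random subset, of prescribed size, that contains the true symbol.

**Lemma D.1.** *Let $\pi$ be a channel whose messages are lists, fixed independently of $\psi$. Let $E$ be a set of $s$-tuples of lists, each with product of sizes at least $n$. Let $0<\varepsilon<1$ and $n'=\lfloor(1-\varepsilon)fn\rfloor\ge1$. On $E$, one can give side information that makes the parent's message a list of size $1$ or $n'$, in such a way that*
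$$\mathbb P(E,\ \text{size }n'\mid\psi)\ge(1-\varepsilon)^2\pi^{\otimes s}(E),$$
*except with probability at most $\varepsilon^{-2}\big((fn)^{-1/2}+fn/v\big)$ over $\psi$.*

*Proof.* Reveal a uniformly random $n$-element subset $S$ of the product of the lists, containing the true tuple. Let $Q$ be the law under which the lists are independent with law $\pi$, and $S$ is a uniform $n$-element subset of their product. By (4), on $E$, the joint law of the rule $r$, the lists and $S$ is
$$\frac{\mathbf 1\{\psi(r)\in S\}}{fn}\,Q .$$

Let $B$ be the set of parents having a rule in $S$, and mark one such rule for each of them. Declare success if $|B|\ge(1-\varepsilon)fn$ and the true rule is marked. Reveal whether success occurs. On success, the posterior is uniform on $B$, and we shorten it to size $n'$. Otherwise we reveal the parent. The probability of success is at least
$$(1-\varepsilon)\,Q\big(E,\ |B|\ge(1-\varepsilon)fn\big).$$

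Fix $S$ and let $\psi$ be uniform. The number $R$ of rules in $S$ is hypergeometric, with mean $fn$ and variance at most $fn$. The number $U$ of pairs of these rules that share a parent has mean at most $(fn)^2/v$. Since $|B|\ge R-U$, Markov's inequality gives
$$\mathbb P_\psi\big(|B|<(1-\varepsilon)fn\big)\le\varepsilon^{-1}\big((fn)^{-1/2}+fn/v\big).$$
A second application of Markov's inequality bounds the probability that these bad sets occupy more than an $\varepsilon$-fraction of $Q(E)$. ∎

### D.3 The class is lost above the threshold

**Labels.** Fix a small $\eta>0$, and let
$$K=\Big\lfloor\frac{\ln(\eta v)}{\ln(1/f)}\Big\rfloor,\qquad k=\Big\lfloor\frac K{20}\Big\rfloor,\qquad\varepsilon_x=(\eta f^{K-x})^{1/3}+K^{-2}.$$
Define $n_K=\lfloor f^{-K}\rfloor$ and $n_{x-1}=\lfloor(1-\varepsilon_x)fn_x\rfloor$ for $k<x\le K$. For small $\eta$ and large $v$, we have $\sum_x\varepsilon_x\le1/4$, and hence
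$$\tfrac12f^{-x}\le n_x\le f^{-x}.$$
A list of size $n_x$ has *label* $x$. All other lists will be singletons. Let $p_\ell(x)$ be the probability of label $x$ at level $\ell$, given the rules, and let $P_\ell=\sum_xp_\ell(x)$. Shorten the list of each masked token to $n_K$, so that $p_0(K)=t$.

**First stage.** For $2k<x\le K$, let $E_x$ consist of the following tuples:

- those with exactly one labeled child, of label $x$;
- if $x\le18k$, those with exactly two labeled children, whose labels sum to $x+2$.

These sets are disjoint. Since $f<1/2$, the product of sizes on $E_x$ is at least $n_x$. Apply Lemma D.1 to each $E_x$, with $n=n_x$ and $\varepsilon=\varepsilon_x$. Reveal the parent in all remaining cases. Continue until $P_\ell>1/K$, for at most $K^2$ levels.

Each application fails with probability at most $(\eta f^{K-x})^{1/3}+K^4v^{-1/60}$. For $x\le18k$, this is bounded by a negative power of $v$. A label $x>18k$ can occur only at level $K-x$, so it is used at most once. The total probability of failure is therefore at most $C\eta^{1/3}+o(1)$. Outside this event,
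$$p_{\ell+1}(x-1)\ge(1-\varepsilon_x)^2(1-P_\ell)^s\Big[s\,p_\ell(x)+\mathbf 1_{x\le18k}\,(p_\ell*p_\ell)(x+2)\Big].$$

Suppose that $P_\ell\le1/K$ for all $\ell\le K^2$. The weights $w_\ell(x)=s^xp_\ell(x)$ then satisfy
$$w_{\ell+1}(x-1)\ge\rho_x\Big[w_\ell(x)+s^{-3}\mathbf 1_{x\le18k}\,(w_\ell*w_\ell)(x+2)\Big],\tag{10}$$
where $\rho_x=(1-\varepsilon_x)^2(1-1/K)^s$. Note that $\prod_x\rho_x\ge c_0$, with $c_0>0$ depending only on $s$. The first term in (10) thus moves weight down by one label per level, retaining at least a fraction $c_0$ over the whole descent.

Let $M_\ell=\sum_{x\ge8k}w_\ell(x)$. One of the thirteen intervals $[jk,(j+1)k)$, $8\le j\le20$, carries weight at least $M_\ell/13$. After $(j-8)k$ levels, this weight has moved to $[8k,9k)$.

During each of the next $k$ levels, its convolution with itself contributes at least $s^{-3}(c_0M_\ell/13)^2$ to the sum of the second terms in (10). All these contributions satisfy $x\le18k$. At the end of the $k$ levels, their labels are at least $14k-1\ge8k$. They add up, because the first term in (10) is linear. Hence, for some $\ell'\in(\ell,\ell+K]$,
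$$M_{\ell'}\ge c_1KM_\ell^2,\qquad c_1=c_1(s)>0.\tag{11}$$

Now $M_0=ts^K\ge t(\eta v)^\gamma/s$. Take $t=C_\eta v^{-\gamma}/\ln v$, with $C_\eta$ large enough that $c_1KM_0\ge2$. Applying (11) $K$ times gives $c_1KM_\ell\ge2^{2^K}$ for some $\ell\le K^2$. This contradicts $M_\ell\le s^K$. The first stage therefore ends with $P_\ell>1/K$.

**Second stage.** Shorten every labeled list to label $2k$. For $k$ further levels, apply Lemma D.1 to the event that at least one child is labeled, lowering the common label by one each time. With probability $1-o(1)$, all these steps satisfy
$$P_{\ell+1}\ge(1-4K^{-2})\,P_\ell(2-P_\ell).$$
Starting from $1/K$, this iteration reaches $1/2$ in $O(\ln K)$ steps. Since also $1-P_{\ell+1}\le(1-P_\ell)^2+4K^{-2}$, it ends with $P_\ell\ge1-1/K$.

**Infinite depth.** A list of size $n$ has $D=v/n-1$. The resulting channel therefore satisfies
$$\mathbb E\big[\sqrt D\mid\psi\big]\le\sqrt v\,\big(K^{-1}+n_k^{-1/2}\big)=o(\sqrt v).$$
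Since $m=fv^{s-1}$, the second case of Lemma A.2 applies with $\beta=1/2$ and $b=c\sqrt v$. The current level is a stopping time, so the higher rules are independent of this channel. Hence the aided denoiser has $\mathcal A_L\to1/v$, except with conditional probability $o(1)$. The unaided denoiser does no better.

Thus $t_+\le C_\eta v^{-\gamma}/\ln v$ with probability at least $1-C\eta^{1/3}-o(1)$. Choosing $\eta$ small completes the proof. ∎

## Appendix E: Proof of Theorem 7.1

For $t<t^*$, the definition of $\tilde\ell=\tilde\ell(t)$ gives
$$h_*/2\le h_{\tilde\ell}(t^*)-h_{\tilde\ell}(t)\le(t^*-t)\sup_{[t,t^*]}h'_{\tilde\ell}.\tag{12}$$

### E.1 General bound

Let $N$ be the number of corrupted tokens. By Cauchy–Schwarz,
$$h_L'(t)=\frac{\operatorname{Cov}(X_L,N)}{t(1-t)}\le\sqrt{\frac{s^L}{4t(1-t)}}.$$
With (12), this gives $\xi(t)\ge c(t^*-t)^{-2}$ near $t^*$. ∎

### E.2 Self-dual grammars

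For $a=(s-1)/2$, the variable $\sigma=1-2X$ obeys $\sigma'=\operatorname{sign}(\sum_i\sigma_i)$, with $\operatorname{sign}(0)=0$. Let $w_\ell=\mathbb E\sigma_\ell$, so that $w_0=1-2t$. By symmetry, $h_*=1/2$. Thus $\tilde\ell$ is the first level with $w_\ell\ge1/2$.

For odd $s$, we have $w_{\ell+1}=\Phi(w_\ell)$, where $\Phi'(w)=\lambda_s(1-w^2)^{(s-1)/2}$. The map $\Phi$ is strictly concave on $[0,1]$ and fixes both endpoints. So $w_\ell$ grows geometrically before $\tilde\ell$, and $\sum_{\ell<\tilde\ell}w_\ell^2$ is bounded uniformly in $t$. Since $\Phi(w)=\lambda_sw(1+O(w^2))$, we obtain $w_0\lambda_s^{\tilde\ell}\asymp1$.

For $s=2$, let $e_\ell=\mathbb P(\sigma_\ell=0)-1/3$, so that $e_0=-1/3$. Direct computation gives
$$w_{\ell+1}=\Big(\frac43+e_\ell\Big)w_\ell,\qquad e_{\ell+1}=\frac32e_\ell^2-\frac12w_\ell^2 .$$
By induction, $|e_\ell|\le1/3$, so $|e_{\ell+1}|\le(|e_\ell|+w_\ell^2)/2$. For $\ell<\tilde\ell$, we also have $e_{\ell+1}\ge-1/8$, so $w_\ell$ grows geometrically after the first level. Both $\sum_{\ell<\tilde\ell}w_\ell^2$ and $\sum_{\ell<\tilde\ell}|e_\ell|$ are therefore bounded uniformly in $t$. Hence $w_0(4/3)^{\tilde\ell}\asymp1$. ∎

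### E.3 Divergence of the exponent

By part i), it suffices to treat large $K$. Constants denoted by $C$ depend only on $s$. Multiply $X$ by $K$, so that it takes values in $\{0,\dots,K\}$ and obeys
$$X'=\min\{K,\tilde X\},\qquad\tilde X=\Big(\sum_iX_i-1\Big)_+ .$$
Fix $t\le t^*$. Then $X_\ell$ does not converge to $K$.

**Step 1: a tail bound.** The quantity $U_\ell=\mathbb E[2^{-X_\ell};X_\ell<K]$ satisfies
$$U_{\ell+1}\le2\big((U_\ell+2^{-K})^s-2^{-sK}\big)\le2sU_\ell(U_\ell+2^{-K})^{s-1}.$$
If $U_\ell\le1/(8s)$ at some level, then $U_\ell\to0$, which is excluded.

Choose $k_0$ with $e^{-s^{k_0}}+2^{-k_0}\le1/(8s)$. Suppose that $\mathbb P(X_\ell\ge k)\ge s^{2k_0-k}$ for some $k$. A parent is at least its largest child minus one, so
$$\mathbb P(X_{\ell+k-k_0}<k_0)\le e^{-s^{k_0}}.$$
This would give $U_{\ell+k-k_0}\le1/(8s)$. Therefore $\mathbb P(X_\ell\ge k)\le Cs^{-k}$ for all $k$ and $\ell$, and
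$$\mathbb E\,s^{X_\ell}\le CK.\tag{13}$$

**Step 2: generating functions.** Let $\delta=(s+7)\ln K/K$ and $z\in[1-2\delta,1-\delta]$. For large $K$, $sz\ge1$. Following [11, 13], define
$$H_\ell(z)=\mathbb E(sz)^{X_\ell}\ge1,\qquad\phi_\ell=H_\ell-(s-1)zH_\ell',\qquad\Delta_\ell=\phi_\ell+z(1-z)\phi_\ell' .$$
Explicitly, $\Delta_\ell=\mathbb E\,g(X_\ell)$, where
$$g(k)=\big(1-(s-1)k\big)\big(1+k(1-z)\big)(sz)^k.$$
Write $p_k=\mathbb P(X_\ell=k)$. The same functions for $\tilde X$ are
$$\tilde H=\frac{H_\ell^s}{sz}+\Big(1-\frac1{sz}\Big)p_0^s,\qquad\tilde\phi=\frac{H_\ell^{s-1}}z\,\phi_\ell+\Big(1-\frac1z\Big)p_0^s .$$
The operator $1+z(1-z)\partial_z$ annihilates $1-1/z$. Applying it to $\tilde\phi$ yields
$$\Delta_{\ell+1}=\frac{H_\ell^{s-1}}z\Big(\Delta_\ell-(1-z)\frac{\phi_\ell^2}{H_\ell}\Big)+r_\ell,\tag{14}$$
where $r_\ell=\mathbb E[g(K)-g(\tilde X);\tilde X>K]$ accounts for the ceiling. For $k\ge1$, $g$ is nonpositive and nonincreasing. With (13), this gives
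$$0\le r_\ell\le CK^2z^K(CK)^s\le CK^{-5}.$$

**Step 3: a lower bound on $\Delta_\ell$.** Take $z=1-\delta$. If $\Delta_\ell<-K^{-3}$, then (14) gives $\Delta_{\ell+1}\le(1+\delta/2)\Delta_\ell$. The sequence would diverge, which is impossible on a finite state space. Thus $\Delta_\ell(1-\delta)\ge-K^{-3}$ for all $\ell$.

From now on, let $z=1-2\delta$, and put
$$S_j=\sum_{k\ge1}k^j\big((s-1)k-1\big)(sz)^kp_k\ge0 .$$
Then $\phi_\ell=p_0-S_0$ and $\Delta_\ell=p_0-S_0-2\delta S_1\le1$. The derivative of $u^k(1+k(1-u))$ is $k(k+1)(1-u)u^{k-1}$. Integrating it from $1-2\delta$ to $1-\delta$ gives
$$\Delta_\ell\ge\delta^2S_2-K^{-3}.\tag{15}$$
In particular, $S_0\le p_0+K^{-3}\le2$.

We also have $S_0\ge1/2-p_0$. For $s\ge3$, this holds because the $k$-th term of $S_0$ is at least $p_k$. For $s=2$, the same is true for $k\ge2$, and $p_1\le1/2$ at every level. Indeed, $p_1=0$ initially, and its next value is at most $p_1^2+(1-p_1)^2/2$. It follows that $p_0\ge1/5$.

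If $S_2\le1/20$, then $\Delta_\ell\ge1/5-2S_2\ge1/10$. Otherwise (15) gives $\Delta_\ell\ge\delta^2S_2/2$. In both cases,
$$\Delta_\ell\ge\max\{\delta^2S_2/2,\ \delta^2/40\}.$$
By Cauchy–Schwarz,
$$\phi_\ell^2=(\Delta_\ell+2\delta S_1)^2\le2\Delta_\ell^2+8\delta^2S_0S_2\le34\,\Delta_\ell .$$
Equation (14) now gives $\Delta_{\ell+1}\ge(1-68\delta)\,z^{-1}H_\ell^{s-1}\Delta_\ell$. Multiplying over the levels,
$$\prod_{\ell<L}\frac{H_\ell^{s-1}}z\le40\,\delta^{-2}(1-68\delta)^{-L}.\tag{16}$$

**Step 4: response to the noise.** By Russo's formula, $\partial_t\mathbb EX_L$ is the sum, over the tokens, of the expected change at the root when that token is raised from $0$ to $K$. Raise it one unit at a time.

The step from $k$ to $k+1$ changes the root by at most one. It does so only if every ancestor equals the sum of its children minus one. In that case,
$$k+\sum_{\ell<L}(\Sigma_\ell-1)\ge0,$$
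where $\Sigma_\ell$ is the sum of the $s-1$ siblings of the path at level $\ell$. These sums are independent. By Markov's inequality, the event has probability at most $(sz)^k\prod_{\ell<L}H_\ell^{s-1}/(sz)$.

Summing over $k$ and the $s^L$ tokens, and using (16), we obtain
$$h_L'(t)\le C_K(1-68\delta)^{-L}\qquad\text{for all }t\le t^*,$$
with $C_K$ independent of $L$ and $t$. By (12),
$$\nu\ge\frac{\ln s}{|\ln(1-68\delta)|}\ge c\,\frac K{\ln K}.$$
∎
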